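\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\mf}{\mathfrak}
\newcommand{\bs}{\boldsymbol}
\numberwithin{equation}{section}

\begin{document}
\title{\bfseries\sffamily Non-Archimedean Electrostatics on Finite Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider like charges which repel logarithmically in the ring of integers of a non-archimedean local field with $q$ residue classes, at inverse temperature $0 \leq \beta \leq \infty$. Sinclair showed that the grand canonical partition function of this gas is the $q$th power of that of the gas confined to the maximal ideal. We give a simpler proof. On a finite grid the partition function is a sum over subsets and the identity is the distributive law; the theorem follows on refining the grid. There is no multinomial count and no integral to factor. The recursions for the {\em canonical ensemble} are read off from the result, and the same argument gives Sinclair's product formulas for cylinder sets and for several species of positive charges. As a by-product we show that, for one species and finite $\beta \geq 0$, the grand canonical partition function has no zeros off the negative real fugacity axis.
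\end{abstract}

{\bf MSC2010:} 60G55, 82B23, 82B20, 11S80

\vspace{1cm}

\section{Introduction}

This note is about the basic identity of $p$-adic electrostatics, and about how little is needed to prove it.

Place like charges in the ring of integers $\mf o$ of a non-archimedean local field, let them repel logarithmically at inverse temperature $\beta \geq 0$, and allow their number to vary. The gas is described by its grand canonical partition function $Z(t, \mf o, \beta)$, a power series in the fugacity $t$. The main result of Sinclair's paper \cite[Theorem 5.2]{S20} is the {\em power law}
\[
Z(t, \mf o, \beta) = Z(t, \mf m, \beta)^q,
\]
where $\mf m$ is the maximal ideal and $q$ is the number of its cosets. Why should this be true? The cosets are congruent and do not interact, so a configuration in $\mf o$ ought to be nothing more than $q$ configurations in $\mf m$. But the coefficients of $Z$ are integrals over {\em labeled} particles, and for these one must also say which labels go to which coset. Accounting for the labels is where the work lies.

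Can that accounting be avoided? It can if we first confine the particles to a finite grid. A configuration is then a subset of the grid, and a subset of a disjoint union {\em is} a list of subsets of the parts. The power law therefore holds exactly on every grid (Lemma~\ref{finite}), and it survives when the grid is refined (Lemma~\ref{limit}). These two lemmas are the whole proof. When $\beta = 0$ it amounts to deducing $e^t = (e^{t/q})^q$ from $e^t = \lim\, (1 + t/n)^n$.

The proof in \cite{S20} sorts the $N$-particle states by the number of particles in each coset, counts the labelings with a multinomial coefficient, factors each of the resulting integrals, and then resums over $N$. The case $\beta = 1$ is older: Buhler, Goldstein, Moews and Rosenberg \cite{BGMR} found it while studying the probability that a $p$-adic polynomial splits.

The same decomposition of the integral is used by Webster \cite{W21} for the projective line and by Sinclair \cite{S24} for random trees. Section 5 of \cite{S24} also reaches the quadratic recursion \eqref{quad} below directly, by adjoining an extra coset and appealing to symmetry. That argument is short, but it too sorts states by occupation number and factors the integrals. One could instead quote the independence of a Poisson process on disjoint sets, but the usual construction of that process \cite{K} contains the same multinomial computation.

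For a single species the earlier proofs are not long, and we use the same geometry as they do. We save the occupancy vectors, the multinomial count, the factoring of integrals and the resummation, at the price of one monotone limit. The saving is greatest for the product formulas for cylinder sets and for multi-component ensembles \cite[Theorems 5.12 and 6.1]{S20}. Each is proved there by a separate and much longer computation, while here each needs only a change in which subsets are summed.

The tools themselves are standard. Lattice gases go back at least to Lee and Yang \cite{LY}, reduction modulo powers of $\mf m$ is routine for local zeta functions \cite{I}, and Torba and Z\'u\~niga-Galindo \cite{TZ} treat a $p$-adic Coulomb energy as a continuum limit of discrete Hamiltonians. Our contribution is the observation that the power law is already exact before the limit is taken. This finite form also locates the zeros of $Z$ (Corollary~\ref{zeros}). That corollary uses a theorem of Laguerre; the other proofs are self-contained.

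\section{Non-Archimedean Fields}

Let $\mathbb K$ be a non-archimedean local field of any characteristic. We write $\mf o$ for its ring of integers, $\mf m = \pi \mf o$ for the maximal ideal, and $R \subset \mf o$ for a set of representatives of the $q$ cosets of $\mf m$. The absolute value and the Haar measure are normalized by $|\pi| = 1/q$ and $\mu(\mf o) = 1$. The notation $V^N$ always means a cartesian power.

For $k \geq 1$, a {\em $k$-cell} is a coset of $\pi^k \mf o$ in $\mf o$; it has measure $q^{-k}$. By the strong triangle inequality, {\em the distance between points of two different $k$-cells depends only on the cells}. For $k = 1$ this distance is $1$.

If $V$ is $\mf o$ or a coset of $\mf m$, a {\em $k$-grid} for $V$ is a set consisting of one point from each $k$-cell in $V$. If $A$ is a $k$-grid for $\mf m$, then $R + A = \{r + a : r \in R,\ a \in A\}$ is a $k$-grid for $\mf o$.

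\section{Electrostatics}

Fix an inverse temperature $0 \leq \beta \leq \infty$. At $\beta = \infty$ we read $x^{\beta}$ as $1$ if $x = 1$ and as $0$ if $x < 1$. Unit charges at distinct points $x, y \in \mf o$ have interaction energy $-\log|x - y|$, so a finite set $S \subset \mf o$ of charges has Boltzmann factor
\[
w(S) = \prod_{\{x, y\} \subseteq S} |x - y|^{\beta},
\]
where the product is over two-element subsets. For a finite set $A \subset \mf o$ of available sites, define the polynomial
\[
P(u, A) = \sum_{S \subseteq A} w(S)\, u^{\# S}.
\]

\begin{lemma}
\label{finite}
If $A \subset \mf m$ is finite, then $P(u, R + A) = P(u, A)^q$.
\end{lemma}
\begin{proof}
Each subset of $R + A$ is uniquely of the form $S = \bigcup_{r \in R} (r + S_r)$ with $S_r \subseteq A$. Translation preserves distances, and points in different cosets of $\mf m$ are at distance $1$, so
\[
w(S)\, u^{\# S} = \prod_{r \in R} w(S_r)\, u^{\# S_r}.
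\]
Now sum over each $S_r$ independently.
\end{proof}

\section{The Canonical Ensemble}

The partition function of $N$ particles in a Borel set $V \subseteq \mf o$ is
\[
Z(N, V, \beta) = \int_{V^N} |\Delta(\bs \alpha)|^{\beta} \, d\mu^N(\bs \alpha),
\qquad \Delta(\bs \alpha) = \prod_{i < j} (\alpha_j - \alpha_i),
\]
with $Z(0, V, \beta) = 1$. States in which two particles coincide form a null set, and we ignore them.

\subsection{Refining the Grid}

\begin{lemma}
\label{limit}
Let $V$ be $\mf o$ or a coset of $\mf m$, and let $A_k$ be a $k$-grid for $V$. As $k \to \infty$, the coefficient of $t^N$ in $P(t/q^k, A_k)$ increases to $Z(N, V, \beta)/N!$.
\end{lemma}
\begin{proof}
Let $D_k \subseteq V^N$ be the set of states whose particles lie in $N$ different $k$-cells. It is a disjoint union of boxes (products of cells), each of measure $q^{-kN}$. An $N$-element set $S \subseteq A_k$ accounts for $N!$ of these boxes, and on them $|\Delta|^{\beta}$ is the constant $w(S)$. Thus the coefficient in question is exactly $\frac{1}{N!} \int_{D_k} |\Delta|^{\beta} \, d\mu^N$. The sets $D_k$ increase to the set of all states with distinct coordinates, and monotone convergence finishes the proof.
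\end{proof}

\subsection{Recursions for the Partition Function}

The substitution $\alpha_i \mapsto r + \pi \alpha_i$, $1 \leq i \leq n$, multiplies $|\Delta|^{\beta} \, d\mu^n$ by
\begin{equation}
\label{scale}
c_n := q^{-n} \Big(q^{-\binom n2}\Big)^{\beta}.
\end{equation}
In particular $Z(n, \mf m, \beta) = c_n Z(n, \mf o, \beta)$. With this notation, Theorems 4.3, 4.5 and 4.6 of \cite{S20} read as follows.

\begin{thm}
\label{recursion}
Let $0 \leq \beta \leq \infty$ and put $z_n = Z(n, \mf o, \beta)/n!$. For every $N \geq 1$,
\begin{equation}
\label{multi}
z_N = \sum_{n_1 + \cdots + n_q = N} \ \prod_{j=1}^q c_{n_j} z_{n_j},
\end{equation}
where the $n_j$ are non-negative integers, and
\begin{equation}
\label{quad}
\sum_{n=0}^N \big(N - (q+1)n\big)\, c_n z_n z_{N-n} = 0.
\end{equation}
Starting from $z_0 = z_1 = 1$, either identity determines every $z_N$.
\end{thm}

The proof follows that of Theorem~\ref{power}.

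\section{The Grand Canonical Ensemble}

When the number of particles is allowed to vary, the partition function at fugacity $t$ is
\[
Z(t, V, \beta) = \sum_{N=0}^{\infty} Z(N, V, \beta) \frac{t^N}{N!}.
\]
As in \cite{S20}, the name of the first argument distinguishes the two partition functions. The series is entire in $t$ because $0 \leq Z(N, V, \beta) \leq 1$.

\subsection{The Power Law}

\begin{thm}
\label{power}
For all $0 \leq \beta \leq \infty$ and $t \in \mathbb C$,
\[
Z(t, \mf o, \beta) = Z(t, \mf m, \beta)^q.
\]
\end{thm}
\begin{proof}
Let $A_k$ be a $k$-grid for $\mf m$, so that $R + A_k$ is a $k$-grid for $\mf o$. By Lemma~\ref{finite},
\[
P(t/q^k, R + A_k) = P(t/q^k, A_k)^q.
\]
Let $k \to \infty$ in each coefficient, using Lemma~\ref{limit}.
\end{proof}

Write $\overline f$ for the series obtained from $f$ by multiplying the coefficient of $t^n$ by $\big(q^{-\binom n2}\big)^{\beta}$. By \eqref{scale}, the theorem is equivalent to the functional equation $Z(t, \mf o, \beta) = \overline Z(t/q, \mf o, \beta)^q$.

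\begin{proof}[Proof of Theorem~\ref{recursion}]
Theorem~\ref{power} says that $F = G^q$, where $F = \sum z_n t^n$ and $G = \sum c_n z_n t^n$. The coefficient of $t^N$ in this identity is \eqref{multi}. Differentiating, as in \cite{BGMR, S20, W21}, gives $tF'G - q\,tG'F = 0$, whose coefficient of $t^N$ is \eqref{quad}. After terms are collected, $z_N$ has coefficient $1 - qc_N$ in \eqref{multi} and $N(1 - qc_N)$ in \eqref{quad}. Both are positive for $N \geq 2$.
\end{proof}

We remark that the argument also covers complex $\beta$. Lemma~\ref{finite} is purely algebraic. If the integral $Z(N, \mf o, \beta)$ converges absolutely, then so do the integrals with fewer particles: the integrands are bounded when $\mathrm{Re}\,\beta \geq 0$, and otherwise dropping a factor does not increase their modulus. Dominated convergence then supplies the limits in Lemma~\ref{limit}. For such $\beta$, the power law holds through the coefficient of $t^N$, and \eqref{multi} and \eqref{quad} hold for this $N$.

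\subsection{Probabilities of Cylinder Sets}

Let $B_1, \ldots, B_M$ be disjoint balls, each contained in a coset of $\mf m$, and let $E$ be the event that $B_i$ holds exactly $n_i$ particles for every $i$. Define $Z(t, E, \beta)$ like $Z(t, \mf o, \beta)$, but with each integral restricted to the states in $E$. For $t > 0$, the probability of $E$ is $Z(t, E, \beta)/Z(t, \mf o, \beta)$.

For $r \in R$, pull back the balls that lie in $r + \mf m$ by the map $x \mapsto r + \pi x$, keeping their occupation numbers, and let $E_r$ be the resulting event. If there are no such balls, $E_r$ imposes no condition. The next result is \cite[Theorem 5.12]{S20}.

\begin{thm}
For all $0 \leq \beta \leq \infty$ and $t \in \mathbb C$,
\[
Z(t, E, \beta) = \prod_{r \in R} \overline Z(t/q, E_r, \beta).
\]
\end{thm}
\begin{proof}
Once $k$ is large, each $B_i$ is a union of $k$-cells. Conditions on the numbers of particles in these balls are then constant on the boxes in the proof of Lemma~\ref{limit}, so the limit in that lemma is still valid when the subsets and the states are both subject to such conditions.

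In the proof of Lemma~\ref{finite}, the set $\bigcup (r + S_r)$ satisfies $E$ if and only if each $r + S_r$ satisfies the conditions on the balls in $r + \mf m$. The restricted sum is therefore still a product over $r$. As $k \to \infty$, its $r$th factor tends coefficientwise to the partition function of the states in $r + \mf m$ that satisfy those conditions. By \eqref{scale}, this is $\overline Z(t/q, E_r, \beta)$.
\end{proof}

\subsection{Zeros of the Partition Function}

This subsection is not needed elsewhere. It shows what is gained by having the power law on each grid. We use a theorem of Laguerre (see \cite{CC}): {\em if a real polynomial $\sum a_n t^n$ has only real zeros and $0 < c \leq 1$, then $\sum a_n c^{n^2} t^n$ has only real zeros.} This is also the classical way to locate the zeros of the deformed exponential $\sum c^{\binom n2} t^n/n!$.

\begin{cor}
\label{zeros}
Let $0 \leq \beta < \infty$, and define polynomials by
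\[
p_0(t) = 1 + t, \qquad p_{k+1}(t) = \overline{p_k}(t/q)^q.
\]
Then $p_k(t) \to Z(t, \mf o, \beta)$ uniformly on compact subsets of $\mathbb C$, and every zero of $Z(t, \mf o, \beta)$ is real and negative.
\end{cor}
\begin{proof}
Put $X_0 = \{0\}$ and $X_{k+1} = R + \pi X_k$, so that $X_k$ is a $k$-grid for $\mf o$ when $k \geq 1$. Since $w(\pi S) = q^{-\beta \binom{\# S}{2}} w(S)$, Lemma~\ref{finite} and induction give $p_k(t) = P(t/q^k, X_k)$. By Lemma~\ref{limit}, the coefficients of $p_k$ are non-negative and increase to those of the entire function $Z(t, \mf o, \beta)$. Hence the convergence is uniform on compact sets.

With $c = q^{-\beta/2}$ we have $q^{-\beta \binom n2} = c^{n^2} c^{-n}$. Laguerre's theorem and induction now show that each $p_k$ has only real zeros. They are negative, because $p_k$ has non-negative coefficients and $p_k(0) = 1$. The limit also equals $1$ at $t = 0$, so by Hurwitz's theorem it has no zeros off the negative real axis.
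\end{proof}

\section{Multi-Component Ensembles}

Finally, allow $M$ species of particles, with positive charges $Q_1, \ldots, Q_M$. Given $\mathbf N = (N_1, \ldots, N_M)$ with sum $N$, let $e_1, \ldots, e_N$ be the list in which $Q_1$ appears $N_1$ times, then $Q_2$ appears $N_2$ times, and so on. The partition functions are
\[
Z(\mathbf N, V, \beta) = \int_{V^N} \prod_{i < j} |\alpha_j - \alpha_i|^{\beta e_i e_j} \, d\mu^N(\bs \alpha),
\qquad
Z(\mathbf t, V, \beta) = \sum_{\mathbf N} Z(\mathbf N, V, \beta) \prod_{m=1}^M \frac{t_m^{N_m}}{N_m!}.
\]
For $V \subseteq \mf o$ the integrals are at most $1$, so the series is entire. The following is \cite[Theorem 6.1]{S20}, where the charges are taken to be integers.

\begin{thm}
For all $Q_1, \ldots, Q_M > 0$, $0 \leq \beta \leq \infty$ and $\mathbf t \in \mathbb C^M$,
\[
Z(\mathbf t, \mf o, \beta) = Z(\mathbf t, \mf m, \beta)^q.
\]
\end{thm}
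\begin{proof}
A {\em colored subset} of $A$ is a subset $S$ together with a species $m(x)$ for each $x \in S$. Let $P(\mathbf u, A)$ be the sum, over all colored subsets of $A$, of
\[
\prod_{x \in S} u_{m(x)} \prod_{\{x, y\} \subseteq S} |x - y|^{\beta Q_{m(x)} Q_{m(y)}}.
\]
For finite $A \subset \mf m$, a colored subset of $R + A$ is a list of $q$ colored subsets of $A$, and its term factors as in Lemma~\ref{finite}. Hence $P(\mathbf u, R + A) = P(\mathbf u, A)^q$.

In the proof of Lemma~\ref{limit}, a colored subset with $N_m$ points of species $m$ accounts for $N_1! \cdots N_M!$ boxes in place of $N!$, and nothing else changes. So take $A$ to be a $k$-grid for $\mf m$, put $\mathbf u = \mathbf t/q^k$, and let $k \to \infty$ in each coefficient.
\end{proof}

\end{document}
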